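# Optimal sufficient variable screening when high-dimensional controls dilute the signal

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sufficient variable screening uses a kernel partial $R^2$ to find hidden predictors, which matter jointly but are marginally independent of the response. Existing guarantees require this measure to exceed $n^{-1/2}$, although it can decay in inverse proportion to the number of covariates. In this paper, we construct an estimator whose error shrinks along with the measure. Its deviation bound is governed by a scale $\sigma^2$ and an effective rank $r$, and it yields sure screening and rank consistency even for exponentially small utilities. Hidden predictors that lead competitors of utility at most $\sigma^2a$ by a gap of order $\sigma^2\delta$ are ranked first whenever
$$\log p\ll\min\{n\delta^2/a,\ n^2\delta^{2+q/2}/(rL)\}.$$
Here $q=1$ for a response with $L\le n^{3/4}$ balanced classes, and $(q,L)=(2,1)$ for a continuous response. No procedure can improve this boundary by more than a constant factor. For undiluted gaps $n^{-\gamma}$ and $L\asymp n^\kappa$, the range $\log p=o(n^{1-2\gamma-3\kappa})$ of Ke (2023) becomes $\log p=o(n^{1-2\gamma})$ for all $\kappa<1-\gamma/2$, and this threshold is exact.

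**MSC2020 subject classifications:** Primary 62G05, 62C20; secondary 62H20, 62H30.

**Keywords and phrases:** Effective rank, kernel partial correlation, minimax lower bound, rank consistency, sure screening.

## 1. Introduction

When predictors vastly outnumber observations, an analysis usually starts by discarding most of them. Fan and Lv (2008) justified this step for linear models, and model-free filters followed (Li, Zhong and Zhu, 2012; Cui, Li and Zhong, 2015). Conditional screening adjusts the filter for control variables known in advance (Barut, Fan and Verhasselt, 2016; Wen et al., 2018).

Ke (2023) proposed a procedure that accepts any number of controls and also targets hidden predictors. It combines the kernel $R^2$ of Ke and Yin (2020) with a kernel partial $R^2$. For the latter, her Theorem 1 bounds the probability of an error $\epsilon$ by
$$2Ln\exp(-cn\epsilon^2/L^3)\qquad\text{or}\qquad 2n\exp(-cn\epsilon^2),\tag{1}$$
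according as the response has $L$ classes or is continuous. Sure screening and rank consistency follow for signals $n^{-\gamma}$ with $\gamma<1/2$, with exponent $n^{1-2\gamma-3\kappa}$ when $L\asymp n^\kappa$. For marginal filters, the bounds of Cui, Li and Zhong (2015) and Sang and Dang (2023) reach at best $n^{1-2\gamma-\kappa}$.

The kernel partial $R^2$ is the coefficient of Huang, Deb and Sen (2022), who built on Azadkia and Chatterjee (2021) and Deb, Ghosal and Sen (2020) to analyze nearest-neighbor estimators. Dette and Han (2026) estimate related coefficients efficiently. These guarantees stop at an absolute error of order $n^{-1/2}$. That is a serious limitation here, because kernel measures fade as the dimension grows (Ramdas et al., 2015). For weakly dependent covariates the partial $R^2$ is at most of the order of the inverse dimension, so (1) already fails to resolve it in dimension $\sqrt n$.

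Finer results are known for other targets. Lin and Han (2023) use many neighbors to gain accuracy near independence for a scalar rank coefficient. Han and Shen (2021) study kernel distance covariance for high-dimensional Gaussian data. The closest work is that of Blanchard and Fermanian (2021), who give signal-dependent bounds for the squared distance between two means in terms of the effective rank used below. Their problem has no continuous conditioning variable, and for kernel embeddings their rates require conditions on the sample sizes.

In this paper, we sharpen the three theorems of Ke (2023), keeping her population measures and changing the estimator. Firstly, the error is bounded relative to the natural scale of the measure, however small that scale is. Secondly, the factor $L^3$ and the prefactors in (1) disappear, and the bound improves for weak signals. Thirdly, screening needs no lower bound on the densities of inactive predictors. Lastly, we prove matching lower bounds for the partial $R^2$, both for estimation and for arbitrary screening rules.

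Section 2 presents the estimator and the results, Section 3 works out an example, and Section 4 discusses limitations. The proofs are in the appendices.

## 2. Optimal conditional sufficient variable screening

### 2.1. Methodology

We observe $n\ge2$ independent copies of $(Y,\mathbf X,\mathbf W)$, with predictors $\mathbf X\in[0,1]^p$ and controls $\mathbf W\in\mathbb R^{p_0}$. The response is either categorical with values in $\{1,\dots,L\}$, or continuous with values in $[0,1]$, in which case $L:=1$.

The active set $\mathcal A$ consists of the $j$ for which $X_j\perp\!\!\!\perp Y\mid(\mathbf X_{-j},\mathbf W)$ fails. The hidden predictors form $\mathcal A_C:=\{j\in\mathcal A:X_j\perp\!\!\!\perp Y\}$, and $\mathcal A_M:=\mathcal A\setminus\mathcal A_C$.

Let $K$ and $\widetilde K$ be continuous reproducing kernels bounded by one, with feature maps $\phi_K$ and $\phi_{\widetilde K}$. Each utility measure of Ke (2023) regresses a feature vector $\xi$, lying in a Hilbert space $\mathbb H$, on a variable $D$ and on a reduced variable $D_0$.

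| Measure | $\xi$ | $D$ | $D_0$ | $q$ (categorical, continuous $Y$) |
|---|---|---|---|---|
| $w_j^M$ | $\phi_K(X_j)$ | $Y$ | constant | $0,\ 1$ |
| $w_j^C$ | $\phi_{\widetilde K}(\mathbf X_{-j},\mathbf W)$ | $(Y,X_j)$ | $X_j$ | $1,\ 2$ |

Put $m(D):=E(\xi|D)$, $m_0(D_0):=E(\xi|D_0)$ and $\Delta:=m(D)-m_0(D_0)$. Either measure equals
$$w:=\theta/V,\qquad \theta:=E\|\Delta\|^2,\qquad V:=E\|\xi-m_0(D_0)\|^2 .$$
We view $D$ as a point of $\{1,\dots,L\}\times[0,1]^q$. The distance is the maximum norm within a class and is one between classes. The same convention applies to $D_0$, which has a single class.

### 2.2. Pooled kernel ANOVA statistics

Fix an integer $k\ge1$ and divide the sample into blocks as follows, resolving all ties and choices by index.

1. Link each $D_i$ to a nearest neighbor, forming an undirected graph.
2. Delete, one at a time, edges whose endpoints both have degree at least two. What remains is a disjoint union of stars with at least two vertices each. Designate a center in each star.
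3. Cut each copy of $[0,1]^q$ into $k^q$ equal cubes, and merge the stars whose centers lie in the same cube.

There are at most $N:=\min(Lk^q,n)$ blocks $I$, and none is a singleton. Define
$$\widehat S:=\frac1n\sum_I\frac{|I|}{|I|-1}\sum_{i\in I}\|\xi_i-\bar\xi_I\|^2=\frac1n\sum_i\|\xi_i\|^2-\frac1n\sum_I\sum_{i\ne i'\in I}\frac{\langle\xi_i,\xi_{i'}\rangle}{|I|-1}.$$
Define $\widehat S_0$ in the same way from $D_0$. Our estimator is
$$\widehat w:=1-\widehat S/\widehat S_0,$$
with $\widehat w:=0$ if $\widehat S_0=0$. It needs $O(n^2)$ operations once the Gram matrix is available.

The construction combines difference-based variance estimation (Rice, 1984) with slicing (Hsing and Carroll, 1992). The stars control the bias where data are sparse, and merging them reduces the variance.

### 2.3. Scale of the utility measures and deviation bounds

Call a random element $\zeta$ of $\mathbb H$ *of type $(\sigma,r)$* if there is a random positive semidefinite operator $\Gamma$ of finite rank such that
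$$\|\Gamma\|\le\sigma^2,\qquad \operatorname{tr}\Gamma^2\le r\sigma^4,\qquad Ee^{\langle v,\zeta\rangle}\le Ee^{\langle v,\Gamma v\rangle/2}\quad\text{for all }v\in\mathbb H.$$
We add "given $D$" when both expectations are conditional on $D$. Allowing $\Gamma$ to be random makes the notion applicable to nonlinear feature maps.

**Proposition 1.**

*(a) If $\|\zeta\|\le b$, then $\zeta-E\zeta$ is of type $(2b,1)$.*

*(b) The sum of two arbitrarily dependent elements of type $(\sigma,r)$ is of type $(2\sigma,r)$.*

*(c) Let $\phi$ be continuously differentiable and $\tau^{-1}$-Lipschitz, as is the feature map of the Gaussian kernel $\exp\{-\|u-u'\|^2/(2\tau^2)\}$. Let $U_0=\mu+\Sigma^{1/2}T(G)$, where $G$ is standard normal and $T$ is 1-Lipschitz. If $U$ has density at most $B$ with respect to the law of $U_0$, then $\phi(U)-E\phi(U)$ is of type $(\sigma,r)$ with*
$$\sigma=\frac{\pi B\|\Sigma\|^{1/2}}{2\tau},\qquad r=\frac{\operatorname{tr}\Sigma^2}{\|\Sigma\|^2}.$$
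*Moreover, $\|E\phi(U)-E\phi(U_0)\|\le\sigma$.*

The following conditions concern a single utility measure. The numbers $\sigma\in(0,2]$ and $r\ge1$ may vary freely with $n$, $p$ and $p_0$.

(A1) $V\ge v_0>0$.

(A2) $\|\Delta\|\le\sigma$, and $\xi-m(D)$ is of type $(\sigma,r)$ given $D$.

(A3) $m_0$ is $\Lambda\sigma$-Lipschitz.

(A4) $m$ is $\Lambda\sigma$-Lipschitz.

(A5) $P(D\in\{l\}\times E)\ge c_0\operatorname{vol}(E)/L$ for all $l$ and all Borel sets $E\subseteq[0,1]^q$.

By Proposition 1(a), condition (A2) **always holds with $(\sigma,r)=(2,1)$**. Condition (A5) is optional.

Conditions (A1), (A3) and (A4) make explicit what the proof of (1) uses. That proof divides by $V$, integrates Taylor remainders over the covariates, and smooths within each class. For covariates in the unit cube and $\sigma=2$, bounded derivatives of the conditional densities imply (A3) and (A4), since the distance between two embeddings is at most the $L_1$ distance between the densities. The unit intervals correspond to Ke's requirement that densities be bounded away from zero.

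Much smaller $\sigma$ is often available without any model for the response. Suppose that $(\mathbf X_{-j},\mathbf W)$ given $X_j$ has the form of $U_0$, and that $P(Y=l|X_j)\ge1/B$ for every class. Bayes' formula and Proposition 1(c) then give (A2). For fixed $B$ and the customary bandwidth $\tau^2\asymp p+p_0$, it follows that
$$w_j^C\le\sigma^2/v_0\asymp\|\Sigma\|/(p+p_0).$$
In this setting Ke's signal condition (C7) cannot hold for any hidden predictor unless $p+p_0=o(\|\Sigma\|\sqrt n)$.

Set $\beta:=0$ for a continuous response and $\beta:=L/n$ for a categorical one. In the categorical case we may instead take $\beta:=(L/n)^2$ if (A5) holds. Below, $c$ and $C$ are positive constants that may change between statements. They depend only on $v_0$, $\Lambda$ and, when (A5) is used, $c_0$.

**Theorem 1.** *There are $c,C>0$ with the following property. Let $0<\epsilon\le1/v_0$, let $k^2\epsilon\ge C$, and put*
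$$\Phi:=\min\left\{\frac{n\epsilon^2}{w/\sigma^2+\epsilon},\ \frac{n^2\epsilon^2}{rN}\right\}.$$
*Under (A1)–(A3),*
$$P(\widehat w-w\ge\sigma^2\epsilon)\le Ce^{-c\Phi}.$$
*If (A4) also holds and $\epsilon\ge C\beta$, then*
$$P(w-\widehat w\ge\sigma^2\epsilon)\le Ce^{-c\Phi}.$$

Even the default choice $(\sigma,r,k)=(2,1,n)$ gives
$$P(|\widehat w-w|\ge\epsilon)\le Ce^{-cn\epsilon^2}\qquad(C\beta\le\epsilon\le1).\tag{2}$$
The categorical bound in (1) is informative only for $\epsilon\gtrsim L^{3/2}n^{-1/2}$, so (2) improves on it without any balance between classes. Since (2) is trivial for $\epsilon=O(n^{-1/2})$, under (A5) it holds for all $\epsilon\le1$ whenever $L\le n^{3/4}$. The larger gain is the factor $\sigma^2$, which makes the error decay together with the measure.

### 2.4. The screening procedure

For $\star\in\{M,C\}$, let $q_\star$ be the value of $q$ in the table and fix a resolution $\delta_\star\in(0,1]$. Let $C_1$ be twice the constant $C$ of Theorem 1. Compute every $\widehat w_j^\star$ with $k=\lceil(C_1/\delta_\star)^{1/2}\rceil$, and assume the following.

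(A6) For each $\star$, every $w_j^\star$ satisfies (A1)–(A3) with common constants and common $(\sigma_\star,r_\star)$. Those with $j\in\mathcal A_\star$ also satisfy (A4) and $\delta_\star\ge C_1\beta$.

Thus (A5) is relevant only for active predictors. A hidden predictor is independent of $Y$, so the lower bounds on $f_{X_j}$ and $P(Y=l)$ in Ke's (C4) and (C5) already permit $\beta=(L/n)^2$. Define
$$\Psi_\star(\delta,a):=\min\left\{\frac{n\delta^2}{a},\ \frac{n^2\delta^{2+q_\star/2}}{r_\star L}\right\}$$
and
$$\widehat{\mathcal A}:=\{j:\widehat w_j^M\ge2\sigma_M^2\delta_M\ \text{ or }\ \widehat w_j^C\ge2\sigma_C^2\delta_C\}.$$

**Theorem 2 (Sure Screening).** *Assume (A6), and suppose that $w_j^\star\ge3\sigma_\star^2\delta_\star$ for all $j\in\mathcal A_\star$ and both $\star$. With $\Psi:=\min_\star\Psi_\star(\delta_\star,\delta_\star)$,*
$$P(\mathcal A\subseteq\widehat{\mathcal A})\ge1-C|\mathcal A|e^{-c\Psi}.$$
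*With probability at least $1-Cpe^{-c\Psi}$, the set $\widehat{\mathcal A}$ also excludes every $j$ with $w_j^M\le\sigma_M^2\delta_M$ and $w_j^C\le\sigma_C^2\delta_C$.*

**Theorem 3 (Rank Consistency).** *Assume (A6), and fix $\star$ with $0<|\mathcal A_\star|<p$. Suppose that, for some $a\ge\delta_\star$,*
$$\max_{j\notin\mathcal A_\star}w_j^\star\le\sigma_\star^2a,\qquad\min_{j\in\mathcal A_\star}w_j^\star-\max_{j\notin\mathcal A_\star}w_j^\star\ge2\sigma_\star^2\delta_\star.\tag{3}$$
*Then, with probability at least $1-Cp\exp\{-c\Psi_\star(\delta_\star,a)\}$,*
$$\min_{j\in\mathcal A_\star}\widehat w_j^\star-\max_{j\notin\mathcal A_\star}\widehat w_j^\star>\sigma_\star^2\delta_\star.$$
*If $\log(np)=o\{\Psi_\star(\delta_\star,a)\}$, this inequality holds for all large $n$ almost surely. The last conclusion also holds for*
$$k=\left\lceil\{n^2/(r_\star L\log(np))\}^{1/(4+q_\star)}\right\rceil,$$
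*which requires no knowledge of $\delta_\star$, $a$ or $\sigma_\star$.*

The first part of (3) always holds with $a=1/v_0$. For $\sigma_\star\asymp1$ the second part is Ke's condition (C8), without the restriction $\gamma<1/2$.

To compare the results, let $\sigma_\star\asymp r_\star\asymp1$, $\delta_\star\asymp n^{-\gamma}$ and $L\asymp n^\kappa$, with $\beta=(L/n)^2$ and $\kappa<1-\gamma/2$. The table gives the power of $n$ in the exponent of the error probability.

| Property | Response | Ke (2023) | This paper |
|---|---|---|---|
| Sure screening | categorical | $1-2\gamma-3\kappa$ | $\min(1-\gamma,\ 2-5\gamma/2-\kappa)$ |
| Sure screening | continuous | $1-2\gamma$ | $\min(1-\gamma,\ 2-3\gamma)$ |
| Ranking, $a\asymp1$ | categorical | $1-2\gamma-3\kappa$ | $1-2\gamma$ |
| Ranking, $a\asymp1$ | continuous | $1-2\gamma$ | $1-2\gamma$ |

When $a\asymp\delta_\star$, ranking attains the sure screening exponents.

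### 2.5. Optimality

Let $Y$ be continuous or have $L\ge2$ classes, and let $p\ge2$. Fix $\sigma=\sigma_C\in(0,2]$ and an integer $r=r_C$ with $1\le r\le4/\sigma^2$. This is the relevant range, because $r\sigma^2=O(1)$ in Proposition 1(c) when $B$ is fixed and $\tau^2\asymp\operatorname{tr}\Sigma$.

Let $\widetilde K$ be Gaussian with $\tau^2=p_0$. Denote by $\mathcal P$ the set of laws under which every $w_j^C$ satisfies (A1)–(A5) with $v_0=1/2$, $\Lambda=2$ and $c_0=1/4$.

**Theorem 4 (Lower Bounds).** *There are absolute constants $\delta_0,C>0$ with the following property. Let $0<\delta=\delta_C\le\delta_0$, $\delta\le a\le1$ and $\Psi:=\Psi_C(\delta,a)$. Each statement below holds for all sufficiently large $p_0$, with the other parameters fixed.*

*(i) For every rule $\widetilde{\mathcal A}$ selecting at most $d$ predictors, some law in $\mathcal P$ has $\mathcal A=\mathcal A_C=\{j\}$ for some $j$, satisfies $w_j^C\ge3\sigma^2\delta$ and (3) with $\star=C$, and gives*
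$$P(\mathcal A\subseteq\widetilde{\mathcal A})\le\sqrt{d/p}\;e^{C\Psi}.$$

*(ii) For every estimator $\widetilde w$, some law in $\mathcal P$ with $w_1^C\le C\sigma^2a$ gives*
$$P(|\widetilde w-w_1^C|\ge\sigma^2\delta)\ge\tfrac14e^{-C\Psi}.$$

*(iii) For each $b>0$ there are $c_b,n_b>0$, depending only on $b$, such that the following holds if $2\le L\le n$ and $n\ge n_b$. For every estimator $\widetilde w$, some law in $\mathcal P$ gives*
$$P\{|\widetilde w-w_1^C|\ge c_b\sigma^2(L/n)^2n^{-2b}\}\ge\tfrac14.$$

By (ii), the exponent in Theorem 1 with $k\asymp\epsilon^{-1/2}$ is optimal for $w^C$ up to constants. By (iii), its restriction $\epsilon\gtrsim(L/n)^2$ cannot be relaxed by any power of $n$.

If $L\le n^{3/4}$, that restriction is automatic once $\Psi$ exceeds a constant, since $\delta^{5/2}\ge\Psi L/n^2\ge\Psi(L/n)^5$. For such $L$, and for continuous responses, the screening boundary is therefore
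$$\log p\asymp\Psi_C(\delta,a).$$
Below a small multiple of it, our statistics rank all hidden predictors first with high probability. Above a large multiple, every rule that keeps at most $\sqrt p$ predictors can fail with probability tending to one as $p\to\infty$.

In particular, take $a=r=1$ and $\gamma<1/2$. If $\kappa>1-\gamma/2$, then $\Psi=o(n^{1-2\gamma})$. Thus $1-\gamma/2$ is the exact threshold up to which diverging classes cost nothing.

## 3. An example with exponentially weak utilities

Let $Y$ be uniform on $\{-1,1\}$, let $X_1,\dots,X_p$ be uniform on $[0,1]$, and let $G\sim N(0,I_{p_0})$, all independent. Set
$$\mathbf W=Y(2X_1-1)\mathbf b+G,\qquad\|\mathbf b\|^2=p_0^{\nu},$$
where $\nu\in[0,1)$ is fixed and $2\le p\le p_0$. The log-odds of $Y=1$ equal $2(2X_1-1)\mathbf b^\top\mathbf W$. Hence $X_1$ is hidden and acts through a possibly dense combination of the controls. Use the Gaussian kernel with $\tau^2=p_0$.

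**Proposition 2.** *As $n,p_0\to\infty$, we have $w_1^C\asymp p_0^{\nu-1}$ and $\max_{j>1}w_j^C=O(p_0^{\nu-2})$. For a sufficiently large fixed $k$, the statistics $\widehat w_j^C$ rank $X_1$ first with probability tending to one, provided that*
$$\log p=o\big(\min\{n,\ n^2p_0^{2\nu-1}\}\big).$$

For $\nu=1/2$, Ke's signal condition forces $p\le p_0=o(n)$. Proposition 2 allows $\log p=o(n)$ and places no upper limit on $p_0$, although all the conditional utilities may then be exponentially small.

## 4. Discussion

A small kernel partial $R^2$ does not by itself make a predictor hard to find. The difficulty is determined by the gap relative to $\sigma^2$, the level of the competing utilities, and the product $rL$.

Some limitations remain. As in Ke (2023), separation of the population utilities is assumed, and it does not follow from activity alone. The kernels are deterministic or chosen on independent data. The lower bounds concern the conditional measure, and we have not sought sharp constants. Finally, for $L>n^{3/4}$ and $\delta\ll(L/n)^2$, Theorem 4(iii) limits estimation, but we do not determine whether ranking remains possible.

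## Appendix A: Main proofs

### A.1. Proof of Proposition 1

(a) Let $\zeta'$ be an independent copy of $\zeta$. Jensen's inequality and symmetry give
$$Ee^{\langle v,\zeta-E\zeta\rangle}\le E\cosh\langle v,\zeta-\zeta'\rangle\le Ee^{\langle v,\zeta-\zeta'\rangle^2/2}.$$
Take $\Gamma=(\zeta-\zeta')\otimes(\zeta-\zeta')$.

(b) Use $e^{x+y}\le(e^{2x}+e^{2y})/2$, and let $\Gamma$ equal $4\Gamma_1$ or $4\Gamma_2$ with equal probabilities.

(c) Put $H(g):=\phi(\mu+\Sigma^{1/2}T(g))$ and $Z:=\langle v,H(G)-H(G')\rangle$, where $G'$ is an independent copy of $G$. Since $B\ge1$, we have $B^2(\cosh x-1)\le\cosh(Bx)-1$. Symmetrizing and changing measure,
$$Ee^{\langle v,\phi(U)-E\phi(U)\rangle}\le1+B^2E(\cosh Z-1)\le Ee^{BZ}.$$

We now use the rotation argument of Maurey and Pisier (Pisier, 1986). Let $J$ be the derivative of $H$, which exists almost everywhere, and let $G_s:=G\sin s+G'\cos s$. Each pair $(G_s,\dot G_s)$ is distributed as $(G,G')$, and almost surely $Z=\int_0^{\pi/2}\langle v,J(G_s)\dot G_s\rangle\,ds$. By Jensen's inequality,
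$$Ee^{BZ}\le Ee^{(\pi B/2)\langle v,J(G)G'\rangle}=Ee^{\langle v,\Gamma v\rangle/2},\qquad\Gamma:=(\pi B/2)^2J(G)J(G)^*.$$
By the chain rule, the singular values of $J$ are at most $\tau^{-1}$ times those of $\Sigma^{1/2}$. This proves the type.

For unit $v$, the Gaussian Poincaré inequality gives
$$\langle v,E\phi(U)-E\phi(U_0)\rangle^2\le B\operatorname{Var}\langle v,H(G)\rangle\le B\|\Sigma\|/\tau^2\le\sigma^2.\qquad\square$$

### A.2. Proof of Theorem 1

We need two lemmas. The first follows the decoupling proof of the Hanson–Wright inequality (Rudelson and Vershynin, 2013). Chen and Yang (2021) treat a deterministic $\Gamma$.

**Lemma 1.** *Let $e_1,\dots,e_n$ be independent and of type $(\sigma,r)$. Let $A=(a_{ii'})$ be symmetric, with zero diagonal and $\|A\|\le1$. With probability at least $1-2e^{-t}$,*
$$\Big|\sum_{i,i'}a_{ii'}\langle e_i,e_{i'}\rangle\Big|\le C\sigma^2(\sqrt{rt}\,\|A\|_F+t).$$

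*Proof.* Call the sum $R$. It is the average of $4\sum_{i\in I,i'\notin I}a_{ii'}\langle e_i,e_{i'}\rangle$ over all subsets $I$. By convexity, it suffices to bound the moment generating function for fixed $I$.

By the definition of type, replacing the $e_i$ one at a time by independent vectors with conditional laws $N(0,\Gamma_i)$ can only increase this function. Given the $\Gamma_i$, we obtain four times a bilinear form in two independent standard normal vectors. Its matrix has blocks $a_{ii'}\Gamma_i^{1/2}\Gamma_{i'}^{1/2}$, so its singular values satisfy
$$\max_hs_h\le\sigma^2,\qquad\sum_hs_h^2\le\sum_{i,i'}a_{ii'}^2\operatorname{tr}(\Gamma_i\Gamma_{i'})\le r\sigma^4\|A\|_F^2.$$
For $|\lambda|\le1/(8\sigma^2)$, the conditional moment generating function is
$$\prod_h(1-16\lambda^2s_h^2)^{-1/2}\le\exp(16\lambda^2r\sigma^4\|A\|_F^2).$$
The right side therefore bounds $Ee^{\lambda R}$, and Chernoff's inequality completes the proof. $\square$

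**Lemma 2.** *Let $\rho_i$ be the distance from $D_i$ to its nearest neighbor. Then $\sum_i\rho_i^2\le4L$. For $t\ge1$, moreover, $\sum_i\rho_i^2\le C(n\beta+t)$ with probability at least $1-2e^{-t}$.*

*Proof.* A class observed once contributes at most one. Any other class contributes zero if $q=0$. If $q\in\{1,2\}$, its open balls of radii $\rho_i/2$ are disjoint subsets of $[-1/2,3/2]^q$. It then contributes at most $\sum\rho_i^q\le2^q$. This proves the first claim, and also the second except when $\beta=(L/n)^2$.

In that case (A5) holds and $q\le1$. For $q=1$, let $H_l$ be the sum of the squared lengths of the intervals into which the points of class $l$ cut $[0,1]$. For $q=0$, let $H_l$ indicate that class $l$ has at most one point. In both cases $H_l\in[0,1]$, the class contributes at most $2H_l$, and adding points cannot increase $H_l$.

A Poisson variable with mean $n/2$ is at most $n$ with probability at least $1/2$. By monotonicity, passing to this random sample size costs at most a factor two in upper tail probabilities, and it makes the $H_l$ independent. Put $\lambda:=c_0n/(2L)$. Then
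$$EH_l\le\iint e^{-\lambda|x-x'|}\,dx\,dx'\le2/\lambda\quad(q=1),\qquad EH_l\le(1+\lambda)e^{-\lambda}\le2/\lambda\quad(q=0).$$
Since $Ee^{H_l}\le e^{2EH_l}$, we obtain $P(\sum_lH_l>4L/\lambda+t)\le e^{-t}$, as required. $\square$

*Proof of Theorem 1.* Fix $t\ge1$. Put $\bar w:=w/\sigma^2\le1/v_0$ and
$$u:=\sqrt{\bar wt/n}+t/n+\sqrt{rNt}/n+k^{-2}.$$
Each of the finitely many probabilistic bounds below fails with probability at most $Ce^{-t}$.

**(I) The full regression.** Condition on $D_1,\dots,D_n$. Write $m_i:=m(D_i)$ and $e_i:=\xi_i-m_i$. Let $a_{ii'}=1/(|I|-1)$ for distinct members of a block $I$, and let all other entries of $A$ vanish. The eigenvalues of $A$ are $1$ and the numbers $-1/(|I|-1)$. Hence
$$\|A\|\le1,\qquad0\preceq\mathrm{Id}-A\preceq2\,\mathrm{Id},\qquad\|A\|_F^2\le2N.$$
With inner products in $\mathbb H^n$ and $\mathcal B:=\langle\mathbf m,(\mathrm{Id}-A)\mathbf m\rangle\ge0$,
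$$n\widehat S-\sum_i\|e_i\|^2=\mathcal B+2\langle(\mathrm{Id}-A)\mathbf m,\mathbf e\rangle-\langle\mathbf e,A\mathbf e\rangle.$$
Each $e_i$ is $\sigma$-sub-Gaussian in every direction, and $\|(\mathrm{Id}-A)\mathbf m\|^2\le2\mathcal B$. The middle term is therefore at most $4\sigma\sqrt{\mathcal Bt}\le\mathcal B+4\sigma^2t$ in absolute value. Lemma 1 handles the last term, giving
$$-C\sigma^2u\le\widehat S-\frac1n\sum_i\|e_i\|^2\le\frac{2\mathcal B}n+C\sigma^2u.\tag{4}$$
No smoothness has been used so far.

Under (A4), use $\mathcal B\le2\sum_I\sum_{i\in I}\|m_i-m(z_I)\|^2$, where $z_I$ is any star center in $I$. The centers in a block are within distance $1/k$ of each other. The squared edge lengths of the stars sum to at most $\sum_i\rho_i^2$. By Lemma 2,
$$\mathcal B/n\le4\Lambda^2\sigma^2\Big(k^{-2}+\frac1n\sum_i\rho_i^2\Big)\le C\sigma^2(u+\beta).\tag{5}$$

**(II) The reduced regression.** Its residual is $e^0:=\Delta+e$, where $e:=\xi-m(D)$. Given $D_0$, the vector $\Delta$ is centered and bounded by $\sigma$, and $e$ is of type $(\sigma,r)$ by iterated expectation. By Proposition 1, $e^0$ is of type $(4\sigma,r)$ given $D_0$.

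Repeat (I), conditioning only on the reduced variables. There is a single class, so $\sum_i\rho_i^2\le4$, and (A3) gives
$$\Big|\widehat S_0-\frac1n\sum_i\|e_i^0\|^2\Big|\le C\sigma^2u.\tag{6}$$
Since $\|e^0\|\le2$, Hoeffding's inequality yields
$$|\widehat S_0-V|\le C(\sqrt{t/n}+\sigma^2u).\tag{7}$$

**(III) Cancellation.** The residual sums of squares may fluctuate on a scale much larger than $\sigma^2$, but
$$\|e_i^0\|^2-\|e_i\|^2=\|\Delta_i\|^2+2\langle\Delta_i,e_i\rangle.$$
Let $\theta_n:=n^{-1}\sum_i\|\Delta_i\|^2$. We have $\|\Delta\|^2\le\sigma^2$ and $E\|\Delta\|^4\le\sigma^2\theta\le\sigma^4\bar w$. Bernstein's inequality gives $|\theta_n-\theta|\le C\sigma^2(\sqrt{\bar wt/n}+t/n)$, and hence $\theta_n\le C\sigma^2(\bar w+t/n)$. Given the $D_i$, the average of the cross terms is at most $C\sigma\sqrt{\theta_nt/n}$ in absolute value. Therefore
$$\Big|\frac1n\sum_i(\|e_i^0\|^2-\|e_i\|^2)-\theta\Big|\le C\sigma^2u.\tag{8}$$

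**(IV) The ratio.** Put $\widehat\theta:=\widehat S_0-\widehat S$. By (4), (6) and (8), $\widehat\theta-\theta\le C\sigma^2u$. Under (A4), inequality (5) also gives $\theta-\widehat\theta\le C\sigma^2(u+\beta)$. Next,
$$\widehat w-w=\frac{\widehat\theta-\theta-w(\widehat S_0-V)}{\widehat S_0}.$$
Since $w\le1$ and $\bar w\le1/v_0$, inequality (7) implies $w|\widehat S_0-V|\le C\sigma^2u$.

Take $t=c'\Phi$ for a small constant $c'\le1$. If $t<1$, the theorem is trivial. Otherwise $t/n\le c'/v_0$ and $u\le3\sqrt{c'}\,\epsilon+k^{-2}$. Choose $c'$ small and the constant in the theorem large. Then (7) gives $\widehat S_0\ge v_0/2$, and each deviation is smaller than $\sigma^2\epsilon$ under its stated hypotheses. $\square$

### A.3. Proofs of Theorems 2 and 3

Drop $\star$ and put $\bar w_j:=w_j/\sigma^2$. The choice of $k$ gives $N\le CL\delta^{-q/2}$. Suppose that $a\ge\delta$, $\delta/2\le\epsilon\le1/v_0$ and $\bar w_j\le3a+\epsilon$. Since $\epsilon^2/(3a+2\epsilon)$ increases in $\epsilon$,
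$$\Phi\ge\min\left\{\frac{n\delta^2}{16a},\ \frac{n^2\delta^2}{4rN}\right\}\ge c\Psi(\delta,a).\tag{9}$$

For Theorem 2, take $a=\delta$. Apply the lower-tail bound with $\epsilon=\bar w_j-2\delta$ to each $j\in\mathcal A_\star$. Apply the upper-tail bound with $\epsilon=\delta$ whenever $\bar w_j\le\delta$. Both claims follow from (9) and a union bound.

For Theorem 3, let $b:=\max_{j\notin\mathcal A_\star}\bar w_j\le a$, and note that $b+2\delta\le1/v_0$. For $j\notin\mathcal A_\star$, use the upper tail with $\epsilon=b+\delta/2-\bar w_j$. For $j\in\mathcal A_\star$, use the lower tail with $\epsilon=\bar w_j-b-3\delta/2$. Again (9) and a union bound give the claim. If $t:=\log(np)=o(\Psi)$, the error probabilities are summable, and the Borel–Cantelli lemma applies.

For the alternative choice of $k$, write $k=\lceil x\rceil$ with $x^{4+q}=n^2/(rLt)$. Then $(x^2\delta)^{2+q/2}\ge\Psi/t\to\infty$, so $k^2\delta\to\infty$. Eventually $n^2\delta^2/(rN)\ge t(x^2\delta)^2/4$. The first inequality in (9) thus gives $\Phi/t\to\infty$, which suffices. $\square$

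### A.4. Proof of Theorem 4

We use the second moment method for mixtures (Ingster and Suslina, 2003) and, for (iii), moment matching (Lepski, Nemirovski and Spokoiny, 1999).

**(I) A common framework.** Put $\sigma_0:=\sigma/10$ and $\mathbf W:=(\sqrt{p_0}\,\sigma_0F,F')$. Here $F\in\mathbb R^r$, and $F'\sim N(0,I_{p_0-r})$ is independent of $(Y,\mathbf X,F)$. Let $Q$ be the law under which $Y$ and the $X_i$ are uniform, $F\sim N(0,I_r)$, and all are independent. Densities below are relative to $Q$ or its marginals.

We use finitely many laws of $(Y,\mathbf X,F)$, none depending on $p_0$, and $o(1)$ refers to $p_0\to\infty$. For categorical $Y$ we take $L$ even. For odd $L$, use $L-1$ classes and split one by a fair coin, which changes no utility.

For each law below and each $D=(Y,X_i)$, the following facts can be read from the formulas.

- The density of $D$ is at least $1/2$.
- Given $D$, the density of $F$ is $1+g_D$, where $|g_D|\le2$ and $D\mapsto g_D$ is $4\pi$-Lipschitz in the supremum norm.
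- Given $D$, the density of $(\mathbf X_{-i},F)$ is Lipschitz in $D$ in the supremum norm.

We check that these facts imply membership in $\mathcal P$. The first gives (A5), also after splitting a class. The Gaussian feature map is a tensor product over coordinates. The factor belonging to $F'$ has a mean $\mu'$ with
$$\|\mu'\|^2=(1+2/p_0)^{-(p_0-r)/2}\in[1/3,1/2]$$
for large $p_0$. Thus $V\ge1-\|\mu'\|^2\ge1/2$.

Let $\xi^\circ:=\phi_{\widetilde K}(\mathbf0,\mathbf W)$, and mark quantities computed from $\xi^\circ$ by a circle. As above, $V^\circ\in[1/2,1]$. Since $\|\xi-\xi^\circ\|\le\sqrt{p/p_0}$, we have $w_i^C=w_i^\circ+o(1)$. By the third fact, $m-m^\circ$ has Lipschitz constant $o(1)$.

Put $v(\chi):=E_Q\{\chi(F)\xi^\circ\}$. The Gaussian Poincaré inequality gives
$$\|v(\chi)\|\le\sigma_0\sup|\chi|\qquad\text{if }E_Q\chi=0.\tag{10}$$
Since $m^\circ=v(1+g_D)$, we obtain (A4) and $\|\Delta\|\le4\sigma_0+o(1)\le\sigma$. For all our laws the last two facts also hold with $X_i$ in place of $D$, which gives (A3).

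By Proposition 1(c) with $B=3$, the residual $\xi^\circ-m^\circ$ is of type $(3\pi\sigma_0/2,\ r+o(1))$, and hence of type $(5\sigma_0,r)$. Parts (a) and (b) absorb $\xi-\xi^\circ$ and give type $(10\sigma_0,r)$. This proves (A2).

We also need a converse to (10). For a unit vector $u$, the function $z\mapsto\langle u,z\rangle e^{-\|z\|^2/2}$ has norm one in the Gaussian space of unit bandwidth. Pairing with it and using $r\sigma_0^2\le1/25$ gives
$$\|v(\operatorname{sgn}\langle u,\cdot\rangle)\|\ge\|\mu'\|\,\sigma_0\sqrt{2/\pi}\,(1+\sigma_0^2)^{-(r+1)/2}\ge\sigma_0/3.\tag{11}$$

Write $h_k(x):=\sin(2\pi kx)$. Let $f_k(y):=(-1)^y$ for categorical $Y$ and $f_k:=h_k$ for continuous $Y$. Below, $C_0$ is a large absolute constant, and $\delta_0$ is small in terms of $C_0$.

**(II) The first term of $\Psi$.** Let
$$\chi_3:=\operatorname{sgn}F_1,\qquad\chi_2:=\operatorname{sgn}(|F_1|-\operatorname{median}|F_1|),\qquad\chi_1:=\chi_2\chi_3.$$
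All three are centered under $Q$, and $\chi_1\chi_2=\chi_3$. Put $\alpha:=\sqrt a/2$ and $\eta:=C_0\delta/\sqrt a\le1/8$. With $\ell_i:=1+h_1(x_i)\chi_2/2$, define
$$\frac{dP_0}{dQ}=\{1+\alpha f_1(y)\chi_1\}\prod_i\ell_i,\qquad\frac{dP_j}{dQ}=\frac{dP_0}{dQ}+\eta f_1(y)h_1(x_j)\chi_3\prod_{i\ne j}\ell_i.$$
These are positive densities. Under $P_j$, each $(Y,X_i)$ is uniform. The law of $Y$ given all covariates depends on $X_j$ and on no other predictor. Thus $\mathcal A=\mathcal A_C=\{j\}$.

For $D=(Y,X_i)$,
$$g_D=\alpha f_1\chi_1+\tfrac12h_1\chi_2+(\alpha/2+\eta1_{i=j})f_1h_1\chi_3.$$
Hence $m_0^\circ=v(1)+h_1v(\chi_2)/2$, so $V^\circ$ is the same for all $i$ and $j$. Moreover,
$$\theta_i^\circ=Ef_1^2\cdot\left\{\alpha^2\|v(\chi_1)\|^2+\tfrac12(\alpha/2+\eta1_{i=j})^2\|v(\chi_3)\|^2\right\}.$$
For $i\ne j$, the utility $w_i^\circ$ is as under $P_0$ and is at most $\sigma_0^2a$ by (10). By (11), $w_j^\circ$ exceeds this value by at least $\alpha\eta\sigma_0^2/36\ge4\sigma^2\delta$. Also $w_j^\circ\le C\sigma^2a$.

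Finally, $|dP_j/dP_0-1|\le4\eta$. The likelihood ratio $\mathcal L_j$ of the sample therefore satisfies
$$E_0\mathcal L_j^2\le(1+16\eta^2)^n\le\exp(Cn\delta^2/a).$$

**(III) The second term of $\Psi$.** Let $k:=\lfloor1/(C_0\sqrt\delta)\rfloor\ge2$ and $\eta:=1/k$. Partition the range of $(y,x)$ into $M$ cells of equal $Q$-probability. For categorical $Y$, a cell is a pair of classes $\{2l-1,2l\}$ times an interval of length $1/k$. For continuous $Y$, it is a square of side $1/k$. In both cases $M\asymp Lk^q$.

Assign to each cell $\mathsf c$ a vector $u_{\mathsf c}\in\{\pm r^{-1/2}\}^r$. Put $P_0:=Q$ and
$$\frac{dP_{j,u}}{dQ}=1+\eta f_k(y)h_k(x_j)\operatorname{sgn}\langle u_{\mathsf c},F\rangle\qquad\text{for }(y,x_j)\in\mathsf c.$$
The perturbation vanishes on the cell boundaries in the continuous coordinates, which gives the Lipschitz properties in (I). It integrates to zero in $y$ and, separately, in $x_j$. Thus $\mathcal A=\mathcal A_C=\{j\}$, and $w_i^\circ=0$ for $i\ne j$, as under $P_0$. By (10) and (11),
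$$4\sigma^2\delta\le\eta^2\sigma_0^2/36\le w_j^\circ\le C\sigma^2\delta.$$

Let $\mathcal L_j$ be the likelihood ratio of the sample, averaged over independent uniform $u_{\mathsf c}$, and let $u'$ be an independent copy of $u$. Two normal variables with correlation $s$ have sign correlation $\varrho(s):=(2/\pi)\arcsin s$. Put $\omega:=E_Q(f_k^2h_k^2)\le1$. Then
$$E_0\mathcal L_j^2=E_{u,u'}\Big\{1+\frac{\omega\eta^2}M\sum_{\mathsf c}\varrho(\langle u_{\mathsf c},u_{\mathsf c}'\rangle)\Big\}^n.$$
The function $\varrho$ is odd and $|\varrho(s)|\le|s|$. Consequently
$$E\exp\{x\varrho(\langle u_{\mathsf c},u'_{\mathsf c}\rangle)\}\le E\cosh(x\langle u_{\mathsf c},u'_{\mathsf c}\rangle)\le e^{x^2/(2r)}.$$
Using $1+x\le e^x$ and independence across cells,
$$E_0\mathcal L_j^2\le\exp\Big(\frac{n^2\eta^4}{2rM}\Big)\le\exp\Big(\frac{Cn^2\delta^{2+q/2}}{rL}\Big).$$

**(IV) Statements (i) and (ii).** Use whichever construction corresponds to the smaller term of $\Psi$, so that $E_0\mathcal L_j^2\le e^{C\Psi}$. For large $p_0$, all the required inequalities hold for the true utilities. By the Cauchy–Schwarz and Jensen inequalities,
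$$\frac1p\sum_jE_0\big(\mathcal L_j1\{j\in\widetilde{\mathcal A}\}\big)\le e^{C\Psi/2}\Big\{\frac1p\sum_jP_0(j\in\widetilde{\mathcal A})\Big\}^{1/2}\le e^{C\Psi/2}\sqrt{d/p}.$$
The left side is an average of coverage probabilities, which proves (i).

The values of $w_1^C$ under $P_0$ and under the alternatives with $j=1$ differ by at least $2\sigma^2\delta$. For any test between $P_0$ and their mixture, the two error probabilities sum to at least $1/(2E_0\mathcal L_1^2)$ (Tsybakov, 2009, Lemmas 2.6 and 2.7). Thresholding $\widetilde w$ proves (ii).

**(V) Statement (iii).** Use the cells of (III) with $k:=\lceil2n^{1+b}/L\rceil$ and $\eta:=1/k$, so that $M\ge n^{1+b}$. For $z_{\mathsf c}\in[0,1/2]$, take the density
$$1+(-1)^yz_{\mathsf c}+\eta(-1)^yh_k(x_1)\chi_3\qquad\text{for }(y,x_1)\in\mathsf c.$$
For $D=(Y,X_1)$ we have $g_D=\eta(-1)^yh_k\chi_3/\{1+(-1)^yz_{\mathsf c}\}$, while $g_D=0$ for the other predictors. The marginal law of $(\mathbf X,F)$ is as under $Q$. Thus (I) applies, $V^\circ$ does not depend on $z$, and
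$$\theta_1^\circ=\frac{\eta^2\|v(\chi_3)\|^2}{2M}\sum_{\mathsf c}\frac1{1-z_{\mathsf c}^2}.$$

Let $J:=\lceil2/b\rceil$. Consider the signed measure giving the finite difference of order $J+1$ at zero with step $1/(2J+2)$. It annihilates polynomials of degree at most $J$. It does not annihilate $1/(1-z^2)$, whose derivatives are positive on $(0,1)$. Its normalized positive and negative parts are therefore priors on $[0,1/2]$ with the same first $J$ moments and different means of $1/(1-z^2)$.

Draw the $z_{\mathsf c}$ independently from either prior. By Chebyshev's inequality and (11), with prior probability $1-O_b(1/M)$ the respective values of $w_1^C$ lie in two fixed intervals separated by at least $2c_b\sigma^2(L/n)^2n^{-2b}$.

If no cell contains more than $J$ observations, the likelihood has degree at most $J$ in each $z_{\mathsf c}$, so the two mixture densities agree. Every cell has probability $1/M$. The complementary event thus has probability at most $M(n/M)^{J+1}\le1/n$. The mixtures are within total variation distance $1/n$, and the reduction to testing proves (iii). $\square$

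## Appendix B: Proof of Proposition 2

Write $\phi$ for the Gaussian feature map with $\tau^2=p_0$ in any dimension. Put $\sigma:=4p_0^{(\nu-1)/2}$ and $r:=\max(1,p_0^{1-2\nu})$.

For each $j$, we have $\xi=\phi(\mathbf X_{-j},G)+R$ with $\|R\|\le\|\mathbf b\|/\sqrt{p_0}=\sigma/4$. The vector $(\mathbf X_{-j},G)$ is independent of $D$. It is a 1-Lipschitz image of a standard normal vector of dimension at most $2p_0$. By Proposition 1(a) and (c), both summands, once centered, are of type $(\sigma/2,r)$ given $D$. Part (b) and $\|\Delta\|\le\sigma/2$ give (A2). Conditions (A3) and (A4) hold with $\Lambda=1$, because changing $D$ alters only the shift of $G$.

Let $H(z):=E\phi(z\mathbf b+G)$. Gaussian integration gives
$$\langle H(z),H(z')\rangle=\kappa_0\exp\Big\{-\frac{(z-z')^2\|\mathbf b\|^2}{2p_0+4}\Big\},\qquad\kappa_0:=(1+2/p_0)^{-p_0/2}\in[e^{-1},3^{-1/2}].$$
Thus $V\ge1-\kappa_0>0.4$. The odd function $H_-(z):=\{H(z)-H(-z)\}/2$ satisfies $\|H_-(z)\|^2\asymp z^2\sigma^2$ on $[-1,1]$.

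Put $Z:=2X_1-1$ and $\mu:=E\phi(X_1)$, so that $e^{-1/2}\le\|\mu\|^{2p}\le1$. For $j=1$ we have $\Delta=Y\mu^{\otimes(p-1)}\otimes H_-(Z)$, and hence $w_1^C\asymp\sigma^2$. For $j>1$, since $EH_-(Z)=0$,
$$\Delta=Y\mu^{\otimes(p-2)}\otimes E[\{\phi(X_1)-\phi(0)\}\otimes H_-(Z)].$$
Hence $w_j^C=O(\sigma^2/p_0)$. Theorem 3, whose proof for $\star=C$ uses only the conditional measures, now applies with a constant $\delta_C$, $a=1$ and $L=2$. $\square$
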